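\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\title{On Minimum Energy and Optimal Random Scattering for the $RS/G/1$ Queue in High Intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{proposition}{\sc Proposition}
\newtheorem{assumption}{\sc Assumption}
\newtheorem{example}{\sc Example}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\maketitle

\begin{abstract}
Each of $n$ customers joins a single server FIFO queue at a time drawn independently from a common distribution on $[0,T]$. We ask which distribution minimizes the expected total wait. For every fixed service time $V$ with mean one, we determine the optimal cost up to a factor $1+o(1)$ as $n\to\infty$, uniformly in $T$. The answer involves the minimum energy of an interval for the kernel $E(V-|x|)^+$. At critical load and with finite variance, the optimal cost has order $n^{4/3}$, against $n^{3/2}$ for uniform scattering. If the tail of $V$ is regularly varying with index $-\alpha\in(-2,-1)$, appointment schedules are asymptotically no better than random scattering. In that case, up to and near critical load, both optima allocate spare time according to the quantiles of the Beta$(\alpha/2,\alpha/2)$ law. Finally, the price of anarchy of symmetric equilibria, maximized over $T$, diverges for every $V$. It is asymptotic to $\frac12(n/EV^2)^{1/3}$ when the variance is finite.
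\end{abstract}

\section{Introduction}
Suppose that $n$ users must each visit a server during a window $[0,T]$, and that they cannot coordinate with one another. They might be devices reporting to a base station, or clients asked to come to an office on a given day. The operator can publish a distribution $F$ and ask every user to draw an arrival time from it. This produces the randomly scattered (RS) traffic of Glynn and Honnappa \cite{GH}, and the resulting system is the $RS/G/1$ queue; see also \cite{HJW}. Uniform scattering is singled out in \cite{GH} as a way of spreading load, and a Gaussian limit for the workload is obtained there when $F$ is close to uniform.

This leaves open the question of which $F$ the operator should publish. Let the service time $V$ have mean one, and let $C_n(T)$ be the least expected total wait that can be achieved. Our main result, Theorem \ref{thm:main}, is that
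\begin{equation}\label{eq:Phi}
C_n(T)\sim \Phi_n(T):=\frac12\inf_{K\ge0}\Big\{n^2e(K)+\big((n+K-T)^+\big)^2\Big\}
\end{equation}
as $n\to\infty$, uniformly in $T$. Here $e(K)$ is the minimum energy of a probability measure on $[0,K]$ for the kernel $E(V-|x|)^+$. Nothing is assumed about $V$ beyond its mean. The variable $K$ represents the total idle time that the operator plans for. The customers behave like repelling charges on this idle time axis, and those who no longer fit in the window come at closing time.

The minimization problem is due to Hassin and Kleiner \cite{HK}, who posed it as the social optimum for the arrival game of Glazer and Hassin \cite{GlH}. For a Poisson population and exponential service they computed the optimum numerically, and found atoms at $0$ and $T$ with a nearly uniform density in between. The survey \cite{HR} describes the later literature. Fluid versions have explicit solutions, which include an atom at closing time \cite{SK}, but they assign no waiting cost to a load of at most one. We know of no earlier determination of the optimal stochastic cost near critical load, or under infinite variance.

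A related literature lets the operator assign appointments. Computed optimal gaps are short at both ends of the session and long in the middle, a pattern known as the dome \cite{Wa,DG,HM}. The asymptotic results known to us \cite{AAH,ZDHW} concern finite variance. Cube root scalings also occur for the $RS/G/1$ queue in \cite{BHL}, where they come from the curvature of a fixed $F$. The energy problem itself is classical for power kernels \cite{PS,La}, and for general convex kernels it arises in optimal trade execution \cite{GSS}. Our contribution is to show that it governs the queue at every load, although waits are then far from being sums of pairwise interactions.

Sections \ref{sec:energy} and \ref{sec:pk} set up the problem and derive an exact identity for the mean wait. Section \ref{sec:main} proves \eqref{eq:Phi}. Section \ref{sec:shape} computes an asymptotically optimal distribution when $V$ has finite variance or a regularly varying tail, at loads up to and near critical. Section \ref{sec:app} shows that appointments give no first order gain when $EV^2=\infty$ and $T=O(n)$, and obtains an explicit limiting dome for regularly varying tails. Section \ref{sec:poa} finds the worst price of anarchy.

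\section{Waiting Costs and Energy}\label{sec:energy}
The server works at unit rate and is empty at time $0$. The service times $V_1,V_2,\ldots$ are i.i.d.\ copies of $V\ge0$, where $EV=1$ and the law of $V$ does not depend on $n$. (The high intensity scale of \cite{GH} results from dividing time by $n$.) Arrival times are i.i.d.\ with distribution $F$ on $[0,T]$, independent of the service times. Ties are broken at random, and the server continues after $T$ until everyone has been served. Let $\mathcal C_n(F)$ be the expected sum of the $n$ waiting times, excluding service, and set $C_n(T)=\inf_F\mathcal C_n(F)$. Throughout,
\[
N=n-1,\qquad d=T-n .
\]

Give the customers independent uniform labels $U_i\in[0,1]$. Let customer $i$ arrive at $\tau(U_i)$, where $\tau=F^{-1}$ and $\tau(0)=0$, and break ties by label. We call $y(u)=\tau(u)-Nu$ the \emph{slack profile}. By Lindley's recursion, a customer with label $u$ who faces the other $N$ waits for
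\begin{equation}\label{eq:w}
w_y(u)=\sup_{0\le v\le u}\Big(\sum_{i=1}^NV_i\ind_{\{v\le U_i\le u\}}-N(u-v)-y(u)+y(v)\Big).
\end{equation}
Thus $\mathcal C_n(F)=n\int_0^1Ew_y(u)\,du$. We use \eqref{eq:w} to define $w_y$ for any $y$ of bounded variation on an interval $[0,a]$ with $a\le1$. Three properties are immediate.
\begin{enumerate}
\item[$W_1$] $w_y(u)$ is convex in $y$, and does not increase when a non-decreasing function is added to $y$.
\item[$W_2$] $Ew_{y(\cdot+r)}(u)\le Ew_y(u+r)$ for $r\ge0$, because the labels are uniform.
\item[$W_3$] $Ew_y(u)\ge y(v)-y(u)$ for $v\le u$.
\end{enumerate}

Next, put
\[
k(x)=E(V-|x|)^+,\qquad L(K)=\int_0^Kk(x)\,dx,\qquad \ell(K)=\frac{L(K)}K .
\]
The function $L$ is non-decreasing, while $\ell\ge k$ decreases to $0$. Hence $\ell(K)$ and $\ell(K')$ have the same order whenever $K$ and $K'$ do. The energy of a finite measure $\mu$ is
\[
\En(\mu)=\iint k(x-x')\,\mu(dx)\mu(dx'),
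\]
and $e(K)$ is the infimum of $\En$ over probability measures on $[0,K]$.

\begin{lemma}\label{lem:e}
$(i)$ $\sqrt{\En}$ is a seminorm on signed measures, and convolution with a probability measure does not increase it.\\
$(ii)$ $\ell(K)/2\le e(K)\le2\ell(K)$.\\
$(iii)$ $e$ is non-increasing, and $e(K)\le(1+\sqrt\epsilon)^2e((1+\epsilon)K)$ for $0<\epsilon\le1$.
\end{lemma}

\begin{proof}
Let
\[
\En_v(\mu)=\iint(v-|x-x'|)^+\mu(dx)\mu(dx')=\int\mu(s,s+v]^2\,ds .
\]
Then $\En=E\En_V$. This gives the seminorm property, and translation invariance gives the rest of $(i)$.

The uniform law gives the upper bound in $(ii)$. For a probability measure on $[0,K]$, the Cauchy--Schwarz inequality yields
\[
\En_v(\mu)\ge\frac{v^2}{K+v}\ge\frac1{2K}\int_0^K(v-x)^+dx,
\]
which gives the lower bound.

For $(iii)$, note that $\En_{\epsilon v}\le\epsilon\En_v$ on positive measures. Therefore
\[
\sqrt{\En_{(1+\epsilon)v}}\le\sqrt{\En_v}+\sqrt{\En_{\epsilon v}}\le(1+\sqrt\epsilon)\sqrt{\En_v}.
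\]
The image of $\mu$ under $x\mapsto x/(1+\epsilon)$ has $\En_v$-energy $\En_{(1+\epsilon)v}(\mu)/(1+\epsilon)$, and $(iii)$ follows.
\end{proof}

A minimizer can be read off from a gambler's ruin problem. This connection is well known for stable processes \cite{BGR}, and we include the short proof.

\begin{proposition}\label{prop:ruin}
Consider the random walk with steps $\pm V_i$ and independent fair signs. Let $H(x)$ be the probability that, started at $x$, it enters $[K,\infty)$ before $(-\infty,0)$. Then $H$ is the distribution function of a probability measure on $[0,K]$ with energy $e(K)$.
\end{proposition}

\begin{proof}
The function $H$ is non-decreasing and right continuous, and equals $0$ on $(-\infty,0)$ and $1$ on $[K,\infty)$. Its potential is
\[
\int k(x-x')\,dH(x')=E\int_0^V\big(H(x+r)-H(x-r)\big)\,dr .
\]
This is Lipschitz in $x$, with a.e.\ derivative $E[H(x+V)+H(x-V)-2H(x)]$. The derivative vanishes on $[0,K)$, so the potential is constant on $[0,K]$. Hence $\En(\mu)=\En(dH)+\En(\mu-dH)\ge\En(dH)$ for every probability measure $\mu$ on $[0,K]$.
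\end{proof}

For exponential service, $H(x)=(1+x)/(2+K)$ on $[0,K)$ and $e(K)=2/(2+K)$.

We conclude this section by fixing the scale on which the two terms of \eqref{eq:Phi} balance. Let $K_n>0$ be the unique solution of
\begin{equation}\label{eq:Kn}
K_n^2=n^2\ell(K_n).
\end{equation}
Then $K_n\to\infty$, $K_n=o(n)$, and eventually $K_n^3\ge L(1)n^2$. For $\epsilon\in(0,1]$ and $K\ge\epsilon K_n$ we have $n\ell(K)/K\le\epsilon^{-2}K_n/n$. Consequently,
\begin{equation}\label{eq:small}
\sup_{K\ge\epsilon K_n}\Big(\frac{n\ell(K)}K+\frac n{K^2}\Big)\to0 .
\end{equation}

\section{A Transient Pollaczek--Khinchine Formula}\label{sec:pk}
Kingman \cite{Ki} bounds the stationary mean wait by squaring Lindley's recursion. We replace the square by a family of hinge functions adapted to the slack profile. This requires neither stationarity nor a second moment.

Let $y:[0,a]\to[0,K]$ be an increasing continuous bijection, and let $\mu$ be the image of Lebesgue measure under $y$. Define the one-sided potential
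\[
p(z)=\int_{[z,\infty)}k(x-z)\,\mu(dx),\qquad\text{so that}\qquad\int_0^ap(y(u))\,du=\frac12\En(\mu).
\]
Write $E_M$ for expectation when the sum in \eqref{eq:w} has $M$ terms and the rest of that formula is unchanged. Set
\[
J_M=\int_0^aE_Mw_y(u)\,du,\qquad z(u)=y(u)+w_y(u).
\]

\begin{lemma}\label{lem:id}
We have
\begin{equation}\label{eq:id}
J_N=N\int_0^aE_{N-1}\,p(z(u))\,du-N\int_0^a(E_N-E_{N-1})\,\mu\big[y(u),z(u)\big)\,du,
\end{equation}
and the last integral is non-negative.
\end{lemma}

\begin{proof}
The process $z$ starts at $0$ and jumps by $V_i$ at $U_i$. If $(v,u]$ contains no label, then $z(u)=\max\{z(v)-N(u-v),\,y(u)\}$. Fix $s\le a$. On $[0,s]$, the process $(z(u)-y(s))^+$ therefore changes only by jumps and by falling at rate $N$ while it is positive. It starts at $0$ and ends at $w_y(s)$, so
\[
\begin{split}
w_y(s)=\sum_{i:\,U_i\le s}\Big[\big(z(U_i-)+V_i-y(s)\big)^+&-\big(z(U_i-)-y(s)\big)^+\Big]\\
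&-N\int_0^s\ind_{\{z(u)>y(s)\}}\,du .
\end{split}
\]
Given $U_i=u$, the value $z(u-)$ is determined by the other $N-1$ customers. Averaging the bracket over $V_i$ gives $1$ if $z(u-)>y(s)$, and $k(y(s)-z(u-))$ otherwise. Taking expectations and integrating over $s$ yields \eqref{eq:id}. The last integral is non-negative because an additional customer cannot decrease $z$.
\end{proof}

Call $\mu$ \emph{$B$-regular} if it has a positive density $f$ on $[0,K]$ that is bounded by $B/K$ and is Lipschitz there with constant $B/K^2$. In that case $0\le p\le B\ell(K)$. The next lemma shows that displacements of order $o(K)$ do not matter.

\begin{lemma}\label{lem:mod}
Let $\mu$ be $B$-regular and $0<\eta<1/2$. If a process $\tilde z\ge0$ satisfies $\int_0^aE|\tilde z(u)-y(u)|\,du\le\eta^2K$, then
\[
\Big|\int_0^aEp(\tilde z(u))\,du-\frac12\En(\mu)\Big|\le(2B^2+3B)\,\eta\,\ell(K).
\]
\end{lemma}

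\begin{proof}
On $[0,(1-\eta)K]$, the function $p(z)=\int_0^{K-z}k(x)f(z+x)\,dx$ is Lipschitz with constant
\[
\frac{BL(K)}{K^2}+\frac{Bk(\eta K)}K\le\frac{2B\ell(K)}{\eta K}.
\]
The set on which $y(u)\le(1-2\eta)K$ and $|\tilde z(u)-y(u)|\le\eta K$ thus contributes at most $2B\eta\ell(K)$ to $\int_0^aE|p(\tilde z)-p(y)|\,du$. Its complement has $du\times\mathbb P$ measure at most $2B\eta+\eta$, and there we use $0\le p\le B\ell(K)$.
\end{proof}

\begin{proposition}\label{prop:eval}
Fix $B$ and $\epsilon>0$. Uniformly over $K\ge\epsilon K_n$ and $B$-regular measures $\mu$ on $[0,K]$ of mass $a\le1$,
\[
n\int_0^aEw_y(u)\,du=\frac{n^2}2\En(\mu)+o\big(n^2\ell(K)\big).
\]
\end{proposition}

\begin{proof}
Lemma \ref{lem:id} and \eqref{eq:small} give $J_{N-1}\le J_N\le NB\ell(K)=o(K)$. By Lemma \ref{lem:mod}, the first term in \eqref{eq:id} is $\frac n2\En(\mu)+o(n\ell(K))$. Since $f\le B/K$, the subtracted term is at most $(BN/K)(J_N-J_{N-1})$.

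To bound it, we show that $J_M$ is convex in $M$. Consider two additional customers. Let $v_1$ and $v_2$ attain the supremum in \eqref{eq:w} when only the first, respectively the second, is added. Use $v_1\wedge v_2$ when both are added, and $v_1\vee v_2$ when neither is. This shows that the waits with both and with neither sum to at least the two waits with one. Taking expectations proves convexity.

Now let $r=\lfloor K/(2B)\rfloor$. The system with $N+r$ terms has the form \eqref{eq:w}, with $N+r$ in place of $N$ and with profile $y(u)-ru$. That profile has slope at least $K/(2B)$ and range at most $K$. Lemma \ref{lem:id} therefore gives $J_{N+r}\le2B(N+r)\ell(K)$. It follows that
\[
\frac{BN}K(J_N-J_{N-1})\le\frac{BN}K\,\frac{J_{N+r}}r=n\ell(K)\,O\Big(\frac1K+\frac n{K^2}\Big),
\]
which is $o(n\ell(K))$ by \eqref{eq:small}.
\end{proof}

If $\mu$ is uniform with mass one and $EV^2<\infty$, the resulting mean wait is asymptotic to $nEV^2/(2K)$. This is the Pollaczek--Khinchine value at load $n/(n+K)$.

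\section{The Optimal Cost in High Intensity}\label{sec:main}
Proposition \ref{prop:eval} applies only to smooth increasing profiles. A general $F$ may have atoms, gaps and periods of overload. We use convexity to remove all of these, except for a final batch whose cost is counted separately.

\begin{theorem}\label{thm:main}
For every service time distribution with $EV=1$,
\[
\sup_{T\ge0}\Big|\frac{C_n(T)}{\Phi_n(T)}-1\Big|\to0
\]
as $n\to\infty$, where $\Phi_n$ is defined in \eqref{eq:Phi}.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Fix $\epsilon\in(0,1)$ and let $K\ge\epsilon K_n$. Take an energy minimizer on $[0,K/(1+\epsilon)]$ and convolve it with a fixed smooth density, rescaled to have support in $[0,\epsilon K/(1+\epsilon)]$. Mix the result with the uniform law on $[0,K]$, giving the latter weight $\epsilon$. The measure $\mu$ so obtained is $B$-regular, with $B$ depending only on $\epsilon$. By Lemma \ref{lem:e}, $\En(\mu)\le(1+3\sqrt\epsilon)^2e(K)$.

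Let $y$ be the quantile function of $\mu$, and let $F$ have quantile function $\min\{T,Nu+y(u)\}$. By \eqref{eq:w}, the truncation at $T$ adds at most $(Nu+K-T)^+$ to the wait at label $u$. Hence
\begin{equation}\label{eq:upper}
\mathcal C_n(F)\le n\int_0^1Ew_y(u)\,du+\frac n{2N}\big((K-d)^+\big)^2 .
\end{equation}
By Proposition \ref{prop:eval}, the right side is at most
\[
\big((1+3\sqrt\epsilon)^2+o(1)\big)\cdot\tfrac12\big\{n^2e(K)+((K-d)^+)^2\big\},
\]
uniformly in $T$ and in $K\ge\epsilon K_n$.

If $K<\epsilon K_n$, then $n^2e(K)\ge K_n^2/2$. Raising $K$ to $\epsilon K_n$ adds at most $2\epsilon K_n(K-d)^++\epsilon^2K_n^2$ to the expression in braces, and so multiplies it by at most $1+4\epsilon$. Letting $\epsilon\downarrow0$ proves the upper bound.

\emph{Lower bound.} Take any sequences $T=T_n$ and $F=F_n$ with $\mathcal C_n(F)\le2\Phi_n(T)$. We must show that $\mathcal C_n(F)\ge(1-o(1))\Phi_n(T)$. Passing to a subsequence, assume that $d/K_n\to\zeta\in[-\infty,\infty]$. Let $y$ be the slack profile of $F$, and set
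\[
\bar y(u)=\sup_{v\le u}y(v),\qquad S=\bar y(1)\in[0,T],\qquad D=(S+N-T)^+\le N .
\]

We first isolate the cost of the final batch. If $v\ge u>1-D/N$, then $y(v)\le T-Nu<S$. Thus $\bar y(u)=S$ for such $u$, and $W_3$ gives
\[
Ew_y(u)\ge S-y(u)=D-N(1-u)+T-\tau(u).
\]
Integrating,
\begin{equation}\label{eq:batch}
n\int_{1-D/N}^1Ew_y(u)\,du\ge\frac{D^2}2+\Lambda,\qquad\Lambda:=n\int_{1-D/N}^1(T-\tau(u))\,du\ge0 .
\end{equation}
If $\zeta=-\infty$, the choice $K=K_n$ shows that $\Phi_n(T)\sim d^2/2$. Since $D\ge-d-1$, this case follows from \eqref{eq:batch}.

Now let $\zeta>-\infty$, and define
\begin{equation}\label{eq:R}
R=K_n\ \text{ if }\zeta<\infty,\qquad R=d\ \text{ if }\zeta=\infty .
\end{equation}
Then
\begin{equation}\label{eq:order}
\Phi_n(T)\asymp n^2\ell(R)\le K_n^2 ,
\end{equation}
where $\asymp$ denotes equality of order. Indeed, $K=R$ gives the upper bound. For the lower bound, $e(K)$ is at least a constant multiple of $\ell(R)$ when $K\le d^++R$, and $(K-d)^2\ge R^2\ge n^2\ell(R)$ otherwise. From \eqref{eq:batch} and \eqref{eq:order} we get $D=O(K_n)=o(n)$ and $S=O(R)$. Moreover, $W_3$ gives
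\begin{equation}\label{eq:L1}
\int_0^1|\bar y(u)-y(u)|\,du\le\frac{\mathcal C_n(F)}n=O\Big(\frac{K_n^2}n\Big)=o(R).
\end{equation}

We next smooth the profile. Fix $\delta\in(0,1/4)$ and a smooth probability density $\rho$ with support in $(0,\delta)$. For $0\le u\le a:=1-2\delta$, write $(\rho\star y)(u)=\int\rho(r)y(u+r)\,dr$ and
\[
\hat y(u)=(\rho\star\bar y)(u)+\delta Ru .
\]
By \eqref{eq:L1}, the derivative of $\rho\star(\bar y-y)$ is uniformly $o(R)$. So $\hat y-\rho\star y$ is increasing for large $n$. Properties $W_1$ and $W_2$ now give $Ew_{\hat y}(u)\le\int\rho(r)Ew_y(u+r)\,dr$, and hence
\begin{equation}\label{eq:smooth}
\int_0^aEw_{\hat y}(u)\,du\le\int_0^{1-\delta}Ew_y(u)\,du .
\end{equation}

Because $\bar y$ is non-decreasing with values in $[0,S]$, we have $\hat y'\ge\delta R$, and both $\hat y'$ and $\hat y''$ are $O(R)$. The range of $\hat y$ has length between $\delta R/2$ and $S+\delta R$. Let $\hat\mu$ be the image of Lebesgue measure on $[0,a]$ under $\hat y$. Up to translation it is $B$-regular, with $B$ independent of $n$. Eventually $D/N<\delta$, so Proposition \ref{prop:eval}, \eqref{eq:batch} and \eqref{eq:smooth} combine to give
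\begin{equation}\label{eq:key}
\mathcal C_n(F)\ge\frac{n^2}2\En(\hat\mu)+\frac{D^2}2+\Lambda-o\big(n^2\ell(R)\big).
\end{equation}

Finally, put $K'=\max\{S-1,\sqrt\delta R\}$. For large $n$ we have $S+\delta R\le(1+2\sqrt\delta)K'$. Lemma \ref{lem:e}$(iii)$ then gives
\[
\En(\hat\mu)\ge a^2e(S+\delta R)\ge\big(1-O(\delta^{1/4})\big)e(K').
\]
If $\zeta=\infty$, then $(K'-d)^+=D$. If $\zeta<\infty$, then $(K'-d)^+\le D+1+\sqrt\delta K_n$, whose square is $D^2+O(\sqrt\delta)\Phi_n(T)$ for large $n$. The constants in these two $O$ terms do not depend on $\delta$. Using $K'$ in \eqref{eq:Phi}, we conclude that
\[
\mathcal C_n(F)\ge\big(1-O(\delta^{1/4})-o(1)\big)\Phi_n(T).
\]
Letting $\delta\downarrow0$ completes the proof.
\end{proof}

\section{Computing the Optimal Scattering Distribution}\label{sec:shape}
The energy problem has an explicit limit under the following condition.

\begin{assumption}\label{as:rv}
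$L$ is regularly varying at infinity with index $2-\alpha$, where $1<\alpha\le2$.
\end{assumption}

This holds with $\alpha=2$ when $EV^2<\infty$, since then $L(K)\to EV^2/2$. By Karamata's theorem \cite{BGT}, it holds with $\alpha<2$ when $\mathbb P(V>x)$ is regularly varying with index $-\alpha$.

For a finite positive measure $\nu$ with compact support, define
\[
\mathcal I_\alpha(\nu)=(2-\alpha)\iint|x-x'|^{1-\alpha}\nu(dx)\nu(dx')\quad(\alpha<2),\qquad
\mathcal I_2(\nu)=2\int\Big(\frac{d\nu}{dx}\Big)^2dx,
\]
with $\mathcal I_2(\nu)=\infty$ if $\nu$ has no density. These functionals are weakly lower semicontinuous.

Let $b(x)\propto(x(1-x))^{\alpha/2-1}$ be the Beta$(\alpha/2,\alpha/2)$ density, and let $Q_\alpha$ be its quantile function. Among probability measures on $[0,1]$, this law is the unique minimizer of $\mathcal I_\alpha$, and the minimum is
\[
c_\alpha=\frac{2\,\Gamma(2-\alpha/2)\,\Gamma(\alpha)}{\Gamma(\alpha/2)} .
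\]
For $\alpha=2$ this is the Cauchy--Schwarz inequality. For $\alpha<2$ it is the classical solution of the Riesz energy problem on an interval \cite{PS,La}, which rests on the identity
\[
\int_0^1|x-s|^{1-\alpha}(s(1-s))^{\alpha/2-1}ds=\frac\pi{\sin(\pi\alpha/2)},\qquad0\le x\le1 .
\]

\begin{lemma}\label{lem:gamma}
Let Assumption \ref{as:rv} hold, and let $\En^K$ denote energy for the kernel $k_K(x)=k(Kx)/\ell(K)$. If positive measures $\nu_K$ on a fixed bounded interval converge weakly to $\nu$ as $K\to\infty$, then $\liminf\En^K(\nu_K)\ge\mathcal I_\alpha(\nu)$. Furthermore, $\En^K(b)\to c_\alpha$ and $e(K)\sim c_\alpha\ell(K)$.
\end{lemma}

\begin{proof}
For $x>0$, $\int_0^xk_K=L(Kx)/L(K)\to x^{2-\alpha}$. So $k_K(x)\,dx$ converges vaguely to $(2-\alpha)|x|^{1-\alpha}dx$ if $\alpha<2$, and to twice the unit mass at $0$ if $\alpha=2$. The energy of a density is the integral of its autocorrelation against the kernel. For densities with common bounded support that converge in $L^2$, the autocorrelations are continuous and converge uniformly. Their energies therefore converge to $\mathcal I_\alpha$ of the limit.

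This applies to $b$, which lies in $L^2$ because $\alpha>1$. It also applies to $\nu_K*\rho$ for any smooth compactly supported density $\rho$. By Lemma \ref{lem:e}$(i)$, $\liminf\En^K(\nu_K)\ge\mathcal I_\alpha(\nu*\rho)$. Shrinking $\rho$ to a point mass proves the first claim. The last claim follows from the other two by weak compactness.
\end{proof}

Suppose that $(T_n-n)/K_n\to\zeta\in(-\infty,\infty]$, and let $R$ be as in \eqref{eq:R}. Define
\[
g(\sigma)=\begin{cases}c_\alpha\sigma^{1-\alpha}+((\sigma-\zeta)^+)^2\quad\text{for }\sigma>0,&\text{if }\zeta<\infty,\\ c_\alpha\sigma^{1-\alpha}\quad\text{for }0<\sigma\le1,&\text{if }\zeta=\infty.\end{cases}
\]
This function has a unique minimizer $\kappa$. We have $\kappa>\zeta$ in the first case and $\kappa=1$ in the second. Call a sequence $F_n$ \emph{asymptotically optimal} if $\mathcal C_n(F_n)\sim C_n(T_n)$.

\begin{theorem}\label{thm:shape}
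Let Assumption \ref{as:rv} hold, and let $(T_n-n)/K_n\to\zeta>-\infty$.\\
$(i)$ $C_n(T_n)\sim\frac12g(\kappa)\,n^2\ell(R)$.\\
$(ii)$ The distributions with quantile functions
\[
u\mapsto\min\big\{T_n,\ (n-1)u+\kappa R\,Q_\alpha(u)\big\}
\]
are asymptotically optimal.\\
$(iii)$ Every asymptotically optimal sequence satisfies
\begin{equation}\label{eq:shape}
\int_0^1\big|F_n^{-1}(u)-nu-\kappa R\,Q_\alpha(u)\big|\,du=o(R).
\end{equation}
If $\zeta<\infty$, it also satisfies $F_n^{-1}(1-\theta K_n/n)=T_n-o(K_n)$ for each $\theta\in(0,\kappa-\zeta)$.
\end{theorem}

\begin{proof}
Let $\Omega=n^2\ell(R)/2$. Taking $K=\kappa R$ in \eqref{eq:Phi} shows that $\limsup C_n(T_n)/\Omega\le g(\kappa)$.

Take an asymptotically optimal sequence, and use the notation of the preceding section. By Helly's theorem, every subsequence has a further subsequence along which $S/R\to\sigma$ and $\bar y/R\to Y$ in $L^1$. Here $Y$ is non-decreasing with values in $[0,\sigma]$. If $\zeta=\infty$, then $\sigma\le1$, because $S\le d+1+D$. If $\zeta<\infty$, then $D^2/(2\Omega)\to((\sigma-\zeta)^+)^2$.

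Let $\nu$ be the law of $Y(U_1)$. After rescaling by $R$, the measures $\hat\mu$ converge to the image of Lebesgue measure on $[0,1-2\delta]$ under $u\mapsto(\rho\star Y)(u)+\delta u$. These images tend to $\nu$ as $\delta\downarrow0$. Divide \eqref{eq:key} by $\Omega$, and apply Lemma \ref{lem:gamma} and lower semicontinuity. Along the subsequence this gives
\[
\liminf\frac{\mathcal C_n(F_n)-\Lambda}\Omega\ge\mathcal I_\alpha(\nu)+((\sigma-\zeta)^+)^2 .
\]
The left side is at most $g(\kappa)$. Hence $\sigma>0$, since a point mass has infinite $\mathcal I_\alpha$-energy. The right side is at least $g(\sigma)\ge g(\kappa)$, so equality holds throughout. This forces $\sigma=\kappa$, $Y=\kappa Q_\alpha$ a.e., $\Lambda=o(\Omega)$ and $\mathcal C_n(F_n)/\Omega\to g(\kappa)$. Part $(i)$ follows, and \eqref{eq:shape} follows from \eqref{eq:L1}.

If $\zeta<\infty$, then $D\sim(\kappa-\zeta)K_n$. Since $\tau$ is non-decreasing,
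\[
\Lambda\ge(\kappa-\zeta-\theta-o(1))\,K_n\,\big(T_n-\tau(1-\theta K_n/n)\big).
\]
As $\Lambda=o(K_n^2)$, this completes $(iii)$.

For $(ii)$, put $K=\kappa R$ and $y=KQ_\alpha$. In view of \eqref{eq:upper}, it suffices to show that $J_N\le\frac n2(c_\alpha+o(1))\ell(K)$. If $\alpha=2$, this follows from Proposition \ref{prop:eval} and Lemma \ref{lem:gamma}.

If $\alpha<2$, choose conjugate exponents $q,q'$ with $\alpha-1<1/q<\alpha/2$. Then $b\in L^{q'}$. Also $k_K(x)\le\ell(Kx)/\ell(K)$, so Potter's bounds \cite{BGT} show that $k_K$ stays bounded in $L^q[0,1]$. By H\"older's inequality, the functions
\[
s\mapsto\frac{p(Ks)}{\ell(K)}=\int_0^1k_K(x)\,b(s+x)\,dx,\qquad s\ge0,
\]
are uniformly bounded and uniformly equicontinuous. Lemma \ref{lem:id} first gives $J_N=O(n\ell(K))=o(K)$. Equicontinuity then lets us replace $z(u)$ by $y(u)$ in the first term of \eqref{eq:id}, with error $o(n\ell(K))$. Since $\En^K(b)\to c_\alpha$, the required bound follows.
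\end{proof}

\begin{example}
Let $EV^2<\infty$ and $T=n$. Then $K_n\sim(n^2EV^2/2)^{1/3}$, $c_2=2$ and $\kappa=1$, so
\[
C_n(n)\sim\frac32\Big(\frac{EV^2}2\Big)^{2/3}n^{4/3}.
\]
This is attained by scattering uniformly over a window that is longer by about $K_n$, and sending everyone who draws a time after $T$ to arrive at $T$. Uniform scattering on $[0,T]$ is the balanced case of \cite{GH}, in which waits have order $\sqrt n$ and the total has order $n^{3/2}$. The optimum differs from the uniform distribution by order $n^{-1/3}$. It therefore lies outside the $n^{-1/2}$ neighborhood covered by the Gaussian limit in \cite{GH}.
\end{example}

\begin{example}
Let $\mathbb P(V>x)\sim cx^{-\alpha}$ with $1<\alpha<2$. At $T=n$, the planned idle time has order $n^{2/(1+\alpha)}$ and the optimal cost has order $n^{4/(1+\alpha)}$. At a fixed load $n/T<1$ the optimal cost has order $n^{3-\alpha}$. Uniform scattering then replaces $c_\alpha$ by the strictly larger constant $2/(3-\alpha)$. This last difference is modest: for $\alpha=3/2$ the constants are about $1.311$ and $1.333$.
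\end{example}

\section{Random Scattering versus Appointments}\label{sec:app}
An appointment schedule is a deterministic sequence $0=t_0\le\cdots\le t_N\le T$ of arrival times. Let $A_n(T)$ be the least expected total wait over all schedules. Conditioning on the arrival times shows that $A_n(T)\le C_n(T)$. The gap can be large: for constant service, $A_n(n)=0$. Infinite variance closes it.

\begin{theorem}\label{thm:app}
$(i)$ If $EV^2=\infty$ and $T_n=O(n)$, then $A_n(T_n)\sim C_n(T_n)$.\\
$(ii)$ If Assumption \ref{as:rv} holds with $\alpha<2$, then $A_n(T_n)\sim C_n(T_n)$ for every sequence $T_n$. If in addition $(T_n-n)/K_n\to\zeta>-\infty$, then any schedules with cost $(1+o(1))A_n(T_n)$ satisfy
\[
\frac1n\sum_{j=0}^{n-1}\big|t_j-j-\kappa R\,Q_\alpha(j/n)\big|=o(R).
\]
\end{theorem}

\begin{proof}
We repeat the lower bound of Theorem \ref{thm:main}. Let $y_j=t_j-j$ and $y(u)=y_{\lfloor nu\rfloor}$ for $u<1$. Number the customers from $0$. The waits are
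\begin{equation}\label{eq:disc}
w_j=\max_{i\le j}\Big(\sum_{m=i}^{j-1}(V_m-1)-y_j+y_i\Big).
\end{equation}
They satisfy $W_1$ and $W_3$, and they satisfy $W_2$ for integer shifts of the index. Define $S$ and $D$ as before. For $j>N-D$ we have $Ew_j\ge D-(N-j)$, so these customers cost at least $D^2/2$. This settles the case $\zeta=-\infty$.

For $\zeta>-\infty$, define $\hat y$ as before and translate it so that $\hat y(0)=0$. Let $\hat w_j$ be given by \eqref{eq:disc} with $\hat y_j=\hat y(j/n)$ in place of $y_j$. The value $(\rho\star y)(j/n)$ is an average of the $y_{j+i}$ with weights that do not depend on $j$. The argument for \eqref{eq:smooth} therefore gives
\[
\sum_{j\le an}E\hat w_j\le\sum_{j\le(1-\delta)n}Ew_j=o(nR).
\]
We claim that
\begin{equation}\label{eq:claim}
\sum_{j\le an}E\hat w_j\ge\frac{n^2}2\En(\hat\mu)-o(n^2\ell(R)).
\end{equation}
Given this, \eqref{eq:key} holds for the schedule with $\Lambda$ omitted. The remaining steps for Theorem \ref{thm:main} and for \eqref{eq:shape} are then unchanged.

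To prove \eqref{eq:claim}, set $z_j=\hat y_j+\hat w_j$, so that $z_{j+1}=\max\{z_j+V_j-1,\hat y_{j+1}\}$. Fix $l\le an$. For $j<l$,
\[
(z_{j+1}-\hat y_l)^+=(z_j+V_j-1-\hat y_l)^+ .
\]
The sequence $(z_j-\hat y_l)^+$, $0\le j\le l$, runs from $0$ to $\hat w_l$. Its conditional increments are non-negative by Jensen's inequality, and they equal $k(\hat y_l-z_j+1)$ when $z_j<\hat y_l$. Since $z_j<\hat y_l$ forces $j<l$, summing over $l$ gives
\[
\sum_{l\le an}E\hat w_l\ge\sum_{j\le an}E\sum_{l\le an:\ \hat y_l>z_j}k(\hat y_l-z_j+1).
\]

Let $h=\max\hat y'/n=O(R/n)$, and let $p$ be the one-sided potential of $\hat\mu$. The kernel $k$ is non-increasing on $[0,\infty)$, and the density of $\hat\mu$ is at most $1/(\delta R)$. Hence the inner sum is at least
\[
n\int_{[z_j+h,\infty)}k(x-z_j+1)\,\hat\mu(dx)\ge n\,p(z_j)-\frac{nL(h+1)}{\delta R}.
\]
In both parts of the theorem, $L(h+1)=o(L(R))$. In $(i)$, $h$ is bounded and $L(R)\to\infty$. In $(ii)$, $(h+1)/R\to0$ and $L$ has positive index. Lemma \ref{lem:mod}, applied with $\tilde z(u)=z_{\lfloor nu\rfloor}$, now yields \eqref{eq:claim}.
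\end{proof}

In the limit profile of part $(ii)$, the spare time allowed per appointment at relative position $u$ is proportional to
\[
Q_\alpha'(u)\propto\big(Q_\alpha(u)(1-Q_\alpha(u))\big)^{1-\alpha/2}.
\]
This function is symmetric, vanishes at both ends and has a single peak. It is thus an explicit dome. The convergence proved concerns the cumulative profile; we do not claim that individual gaps converge.

\section{Strategic High Intensity Traffic}\label{sec:poa}
Now let each customer choose a time in $[0,T]$ to minimize her own expected wait, as in \cite{HK}. Let $W$ be the right continuous workload generated by $N$ customers who use $F$. A further customer arriving at $t$ expects to wait for
\[
c(t)=EW(t-)+\tfrac12NF\{t\}.
\]
We call $F$ a \emph{symmetric equilibrium} with cost $c_*$ if $c\ge c_*$ on $[0,T]$, with equality $F$-a.e. The price of anarchy $\mathrm{PoA}_n(T)$ is the supremum of $nc_*/C_n(T)$ over symmetric equilibria.

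\begin{lemma}\label{lem:nash}
A symmetric equilibrium exists. There are numbers $\beta_n=o(K_n)$, not depending on $T$, such that every symmetric equilibrium satisfies
\begin{equation}\label{eq:nash}
\min\{N/2,\,N-T\}\le c_*\le(N-T)^++\beta_n .
\end{equation}
If $d>0$, then also $c_*\le2nT\ell(d)/d$.
\end{lemma}

\begin{proof}
The case $T=0$ is trivial, so let $T>0$. The game restricted to a uniform grid of mesh $h$ has a symmetric equilibrium $F_h$ \cite{Na}; denote its cost function by $c_h$. If $s<t$ are grid points and $F_h\{t\}>0$, then
\[
0\ge c_h(t)-c_h(s)\ge\tfrac12NF_h(s,t]-(t-s).
\]
Hence $F_h(s,t]\le2(t-s)/N$ for all grid points $s<t$. Along a subsequence $h\to0$, the atoms at $0$ converge, and the remaining parts converge to a measure with bounded density. Call the combined limit $F$.

Couple the arrival times so that they converge a.s., and so that each is eventually $0$ exactly when its limit is. By dominated convergence, $c_h(t_h)\to EW(t)$ whenever positive grid points $t_h$ tend to $t$. Also $c_h(0)\to c(0)$. If $c_*$ is a limit point of the grid equilibrium costs, it follows that $c\ge c_*$ and $\int c\,dF=c_*$. So $F$ is an equilibrium.

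Now take any symmetric equilibrium. It has no atom in $(0,T]$, because arriving just before an atom is cheaper. If $F\{0\}=1$, then $c_*=N/2$. Otherwise, use $c(t)\ge NF(t)-t$ at points where $c(t)=c_*$ that approach the right end of the support. This gives $c_*\ge N-T$.

For the upper bound, let
\[
\beta_n=E\sup_I\Big|\sum_{i\le N}V_i\ind_{\{U_i\in I\}}-N|I|\Big|,
\]
where $I$ ranges over subintervals of $[0,1]$. Split each $V_i$ into $V_i\wedge K_n$ and $(V_i-K_n)^+$. Apply symmetrization and Doob's inequality to the first part, and note that $E(V\wedge K)^2\le2L(K)$. By \eqref{eq:Kn},
\[
\beta_n\le8\sqrt{2nL(K_n)}+2nk(K_n)=O\big(K_n\sqrt{K_n/n}\big)=o(K_n).
\]
For $t>0$, $c(t)$ is within $\beta_n$ of the fluid workload $\bar W(t)=\max_{0\le s\le t}(NF[s,t]-(t-s))$. If $c_*>\beta_n$, then $\bar W>0$ on $(0,T]$. The maximum defining $\bar W(T)$ must then be attained at $s=0$, so $c_*\le c(T)\le N-T+\beta_n$. This proves \eqref{eq:nash}.

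Finally, let $d>0$. Let $W'$ and $w_i'$ be the workload and waits of the $N$ customers when their service times are $V_i'=V_i\wedge d$. Then $EW'(t)\ge c_*-Nk(d)$ on $(0,T]$, and $Ew_i'\le c_*$. On every sample path,
\[
\int_0^\infty W'(t)\,dt=\sum_{i\le N}\big(V_i'w_i'+\tfrac12(V_i')^2\big).
\]
Since $V_i'$ and $w_i'$ are independent, $T(c_*-Nk(d))\le Nc_*+NL(d)$. Rearranging gives $c_*d\le2nT\ell(d)$.
\end{proof}

\begin{theorem}\label{thm:poa}
For every service time distribution with $EV=1$,
\[
\sup_{T\ge0}\mathrm{PoA}_n(T)\sim\frac n{\Theta_n}\to\infty,\qquad\text{where}\quad\Theta_n=\inf_{K\ge0}\Big(K+\sqrt{K^2+n^2e(K)}\Big).
\]
If $EV^2<\infty$, then $n/\Theta_n\sim\frac12(n/EV^2)^{1/3}$. Under Assumption \ref{as:rv}, $n/\Theta_n=n^{(\alpha-1)/(\alpha+1)+o(1)}$.
\end{theorem}

\begin{proof}
We first show that, uniformly in $T$,
\begin{equation}\label{eq:poa}
\mathrm{PoA}_n(T)=\frac{n(n-T)^+}{\Phi_n(T)}+o\Big(\frac n{K_n}\Big).
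\end{equation}
It is enough to consider sequences with $d/K_n\to\zeta$, and we apply Theorem \ref{thm:main} and Lemma \ref{lem:nash} to each. If $\zeta$ is finite, then $c_*=(n-T)^++o(K_n)$ and $\Phi_n(T)\asymp K_n^2$, which gives \eqref{eq:poa}. If $\zeta=-\infty$, both main terms are $O(n/|d|)=o(n/K_n)$. If $\zeta=\infty$, then \eqref{eq:order} gives $\mathrm{PoA}_n(T)=O(T/d)=O(1+n/d)=o(n/K_n)$.

Put $x=n-T$. The supremum of the first term on the right of \eqref{eq:poa} is
\[
\sup_{K\ge0}\ \sup_{0\le x\le n}\frac{2nx}{n^2e(K)+(K+x)^2}.
\]
Without the constraint $x\le n$, the inner supremum is attained at $x=\sqrt{K^2+n^2e(K)}$ and equals $n/(K+x)$. Lemma \ref{lem:e}$(ii)$ gives
\[
K_n/\sqrt2\le\Theta_n\le(1+\sqrt3)K_n .
\]
So the constraint is inactive near the optimum for large $n$, the supremum is $n/\Theta_n$, and the error in \eqref{eq:poa} is negligible. Divergence follows from $K_n=o(n)$.

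If $EV^2<\infty$, then $e(K)\sim EV^2/K$. Substituting $K=s(n^2EV^2)^{1/3}$ reduces the computation of $\Theta_n$ to minimizing $s+\sqrt{s^2+1/s}$. The minimum is $2$, attained at $s=1/2$. The last claim follows from $K_n=n^{2/(1+\alpha)+o(1)}$.
\end{proof}

With finite variance, the worst case occurs at a slight overload, $n-T\sim\frac32(n^2EV^2)^{1/3}$. In equilibrium, every customer then waits behind the whole excess, which has order $n^{2/3}$. Under optimal scattering, waits of that size fall on a closing batch of order $n^{2/3}$ customers, and the average wait has order $n^{1/3}$.

\begin{thebibliography}{99}

\bibitem{GH}
P.~W. Glynn and H.~Honnappa.
\newblock On Gaussian limits and large deviations for queues fed by high intensity randomly scattered traffic.
\newblock arXiv:1708.05584, 2017.

\bibitem{HJW}
H.~Honnappa, R.~Jain, and A.~R. Ward.
\newblock A queueing model with independent arrivals, and its fluid and diffusion limits.
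\newblock {\em Queueing Systems}, 80:71--103, 2015.

\bibitem{HK}
R.~Hassin and Y.~Kleiner.
\newblock Equilibrium and optimal arrival patterns to a server with opening and closing times.
\newblock {\em IIE Transactions}, 43:164--175, 2011.

\bibitem{GlH}
A.~Glazer and R.~Hassin.
\newblock ?/M/1: On the equilibrium distribution of customer arrivals.
\newblock {\em European Journal of Operational Research}, 13:146--150, 1983.

\bibitem{HR}
M.~Haviv and L.~Ravner.
\newblock A survey of queueing systems with strategic timing of arrivals.
\newblock {\em Queueing Systems}, 99, 2021. arXiv:2006.12053.

\bibitem{SK}
E.~Sherzer and Y.~Kerner.
\newblock When to arrive at a queue with earliness, tardiness and waiting costs.
\newblock {\em Performance Evaluation}, 117, 2017. arXiv:1709.03374.

\bibitem{Wa}
P.~P. Wang.
\newblock Static and dynamic scheduling of customer arrivals to a single-server system.
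\newblock {\em Naval Research Logistics}, 40:345--360, 1993.

\bibitem{DG}
B.~Denton and D.~Gupta.
\newblock A sequential bounding approach for optimal appointment scheduling.
\newblock {\em IIE Transactions}, 35:1003--1016, 2003.

\bibitem{HM}
R.~Hassin and S.~Mendel.
\newblock Scheduling arrivals to queues: A single-server model with no-shows.
\newblock {\em Management Science}, 54:565--572, 2008.

\bibitem{AAH}
M.~Armony, R.~Atar, and H.~Honnappa.
\newblock Asymptotically optimal appointment schedules.
\newblock {\em Mathematics of Operations Research}, 44, 2019.

\bibitem{ZDHW}
S.~Zhou, Y.~Ding, W.~T. Huh, and G.~Wan.
\newblock Constant job-allowance policies for appointment scheduling: Performance bounds and numerical analysis.
\newblock {\em Production and Operations Management}, 30, 2021.

\bibitem{BHL}
G.~Bet, R.~van~der Hofstad, and J.~S.~H. van Leeuwaarden.
\newblock Heavy-traffic analysis through uniform acceleration of queues with diminishing populations.
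\newblock {\em Mathematics of Operations Research}, 44, 2019.

\bibitem{PS}
G.~P\'olya and G.~Szeg\H{o}.
\newblock \"Uber den transfiniten Durchmesser (Kapazit\"atskonstante) von ebenen und r\"aumlichen Punktmengen.
\newblock {\em Journal f\"ur die reine und angewandte Mathematik}, 165:4--49, 1931.

\bibitem{La}
N.~S. Landkof.
\newblock {\em Foundations of Modern Potential Theory}.
\newblock Springer, 1972.

\bibitem{GSS}
J.~Gatheral, A.~Schied, and A.~Slynko.
\newblock Transient linear price impact and Fredholm integral equations.
\newblock {\em Mathematical Finance}, 22:445--474, 2012.

\bibitem{BGR}
R.~M. Blumenthal, R.~K. Getoor, and D.~B. Ray.
\newblock On the distribution of first hits for the symmetric stable processes.
\newblock {\em Transactions of the American Mathematical Society}, 99:540--554, 1961.

\bibitem{Ki}
J.~F.~C. Kingman.
\newblock Some inequalities for the queue GI/G/1.
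\newblock {\em Biometrika}, 49:315--324, 1962.

\bibitem{BGT}
N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels.
\newblock {\em Regular Variation}.
\newblock Cambridge University Press, 1987.

\bibitem{Na}
J.~Nash.
\newblock Non-cooperative games.
\newblock {\em Annals of Mathematics}, 54:286--295, 1951.

\end{thebibliography}
\end{document}
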